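# A short analysis of a full-Newton step $O(n)$ infeasible interior-point algorithm for semidefinite optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Mansouri and Roos proposed an infeasible interior-point algorithm for semidefinite optimization in which a feasibility step is followed by at most three centering steps. Assuming an optimal solution with zero duality gap and $X^*+S^*\preceq\zeta I$, where $\zeta I$ is the starting matrix, they bounded the number of Newton steps by $20n\log(M/\varepsilon)$. Here $M$ is the maximum of the initial duality gap and the norms of the initial residuals. We give a short, self-contained proof for the same algorithm, parameters and assumption. It consists of two elementary matrix estimates and a numerical substitution. It also shows that the algorithm never executes a centering step. For $0<\varepsilon\le M$ the resulting bound is $\lceil 5n\log(M/\varepsilon)+5/4\rceil$. This implies the original bound whenever the latter is at least 2, and an example shows that the original bound needs this proviso.

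**Keywords** Semidefinite optimization · Infeasible interior-point method · Nesterov–Todd direction · Polynomial complexity

**Mathematics Subject Classifications** 90C22 · 90C51

## 1 Introduction

In semidefinite optimization (SDO) one minimizes a linear function of a positive semidefinite matrix subject to linear equations. An infeasible interior-point method (IIPM) starts from positive definite matrices that may violate these equations, and drives the residuals to zero together with the duality gap. Polynomial bounds for such methods were obtained by Kojima et al. [4], Potra and Sheng [10] and Zhang [14], following earlier work on linear optimization (LO), such as that of Mizuno [7].

Roos [11] introduced an IIPM for LO that takes only full Newton steps. Mansouri and Roos [6] carried it over to SDO with the Nesterov–Todd (NT) direction [8]. Their main result [6, Theorem 5.17] is the bound $20n\log(M/\varepsilon)$ described in the abstract. The analysis of full NT step methods was revisited in, among others, [3, 5, 13].

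The work closest to ours is that of Roos [12] and Pirhaji et al. [9]. By means of a sharper proximity lemma, Roos obtained a method for LO without centering steps, with barrier update parameter $\theta=1/(8n)$. Pirhaji et al. gave a method for SDO without centering steps. The idea that centering can be avoided is therefore not new. We show that it is already avoided by the unchanged algorithm of [6], which has $\theta=1/(5n)$ and proximity threshold $\tau=1/8$.

Two observations make the proof short.

First, the scaled iterates after a step have the form $U+W$ and $U-W$ with $U\succeq I$. Their positive definiteness is then immediate when $\|W\|<1$, and their proximity to the central path is bounded by replacing $U$ with $I$ in the inverses. This removes the continuity argument and the eigenvalue estimates for nonsymmetric matrices in [6, Lemmas 5.1 and 5.4–5.9]. It also makes a separate extremal lemma, as in [12], unnecessary.

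Second, $\|W\|$ can be bounded directly from an orthogonality relation. There are two natural ways to write the residuals in terms of an optimal solution, and we take their average. This removes the auxiliary linear system, the Kronecker products and the estimates of the scaling matrix in [6, Lemmas 5.11–5.13]. It also halves the leading term of the bound, which is why we need no theory of centering steps.

We keep some known ingredients. Working with the sum and difference of the scaled directions is standard for feasible methods; see [1, Chapter 7]. Our bound (8) has the same shape as the proximity bound for LO in [12]. The identity in (11) is a classical tool for IIPMs, cf. [7, 10, 14] and [6, Lemma 5.15]. All of these are derived below, and we quote only textbook facts about matrices.

Sections 2 and 3 fix the notation and the setting. Section 4 describes the algorithm of [6]. Section 5 contains the whole proof and ends with the main theorem. Section 6 gives some closing comments.

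## 2 Notations

We write $\mathbf S^n$ for the space of real symmetric $n\times n$ matrices, with inner product $A\bullet B=\mathbf{Tr}(AB)$ and Frobenius norm $\|A\|$. Vectors carry the Euclidean norm. The symbols $\succeq$ and $\succ$ refer to the Löwner order, and $\lambda_{\min}(A)$ is the smallest eigenvalue of $A$. Logarithms are natural. We often use the convex function

$$\psi(t):=t+\frac1t-2=\frac{(1-t)^2}{t},\qquad t>0 .$$

## 3 Preliminaries

We need three standard facts about symmetric matrices (see, e.g., [2]).

(a) If $A\succeq0$ and $B\preceq B'$, then $A\bullet B\le A\bullet B'$.

(b) If $A\succeq B\succ0$, then $A^{-1}\preceq B^{-1}$.

(c) If $A\succeq 0$ and $V\succ0$, then $\|A\|\le\mathbf{Tr}(A)\le (V\bullet A)/\lambda_{\min}(V)$.

### 3.1 The SDO problem

Let $A_1,\dots,A_m\in\mathbf S^n$ be linearly independent, and let $C\in\mathbf S^n$ and $b\in\mathbf R^m$. Put $\mathcal AX=(A_i\bullet X)_{i=1}^m$ and $\mathcal A^Ty=\sum_i y_iA_i$. The primal and dual problems are

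$$
\begin{aligned}
(P)\qquad&\min\{C\bullet X:\ \mathcal AX=b,\ X\succeq0\},\\
(D)\qquad&\max\{b^Ty:\ \mathcal A^Ty+S=C,\ S\succeq0\}.
\end{aligned}
$$

The null space of $\mathcal A$ is denoted by $\mathcal L$, so that $\mathcal L^\perp$ is the range of $\mathcal A^T$. As in [6, Theorem 5.17], we assume throughout that $\zeta>0$ and that some feasible triple $(X^*,y^*,S^*)$ satisfies

$$X^*\bullet S^*=0,\qquad X^*+S^*\preceq\zeta I. \tag{1}$$

### 3.2 Scaling and proximity

For $X,S\succ0$, the NT scaling matrix $P=X^{1/2}(X^{1/2}SX^{1/2})^{-1/2}X^{1/2}$ is positive definite and satisfies $PSP=X$. Hence, with $D=P^{1/2}$ and $\mu>0$, we may define

$$V:=\frac{D^{-1}XD^{-1}}{\sqrt\mu}=\frac{DSD}{\sqrt\mu},\qquad \delta(X,S,\mu):=\frac12\left\|V^{-1}-V\right\| .$$

Since $\|V\|^2=X\bullet S/\mu$ and $\|V^{-1}\|^2=\mu\,X^{-1}\bullet S^{-1}$, we have

$$4\,\delta(X,S,\mu)^2=\frac{X\bullet S}{\mu}+\mu\,X^{-1}\bullet S^{-1}-2n. \tag{2}$$

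## 4 Infeasible full-Newton step IPM

### 4.1 The perturbed problems

The residuals of a triple $(X,y,S)$ are $r_b=b-\mathcal AX$ and $R_c=C-\mathcal A^Ty-S$. The triple is an *$\varepsilon$-solution* if $X,S\succeq0$ and $\max\{X\bullet S,\|r_b\|,\|R_c\|\}<\varepsilon$. Let $r_b^0$ and $R_c^0$ be the residuals of the starting point $(\zeta I,0,\zeta I)$, and put

$$M:=\max\left\{n\zeta^2,\ \|r_b^0\|,\ \|R_c^0\|\right\}.$$

For $0<\nu\le1$, the perturbed problems are obtained by replacing $b$ with $b-\nu r_b^0$ and $C$ with $C-\nu R_c^0$. The algorithm is designed to keep its iterates strictly feasible for these problems, with $\mu$ proportional to $\nu$:

$$X,S\succ0,\qquad r_b=\nu r_b^0,\qquad R_c=\nu R_c^0,\qquad \mu=\nu\zeta^2. \tag{3}$$

### 4.2 An iteration of the algorithm

Let $0<\theta<1$. The *feasibility step* moves to $(X^f,y^f,S^f)=(X+\Delta X,\,y+\Delta y,\,S+\Delta S)$, where

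$$
\mathcal A\,\Delta X=\theta\nu r_b^0,\qquad
\mathcal A^T\Delta y+\Delta S=\theta\nu R_c^0,\qquad
\Delta X+P\,\Delta S\,P=\mu S^{-1}-X. \tag{4}
$$

Then $\mu$ and $\nu$ are replaced by $\mu^+=(1-\theta)\mu$ and $\nu^+=(1-\theta)\nu$. This preserves the three equations in (3). A *centering step* is defined by the same system, with zero right-hand sides in the first two equations.

In terms of the scaled directions

$$D_X:=\frac{D^{-1}\Delta X\,D^{-1}}{\sqrt\mu},\qquad D_S:=\frac{D\,\Delta S\,D}{\sqrt\mu},$$

the last equation of (4) reads

$$D_X+D_S=V^{-1}-V. \tag{5}$$

The first two equations prescribe $D_X$ modulo $D^{-1}\mathcal LD^{-1}$, and $D_S$ modulo its orthogonal complement $D\mathcal L^\perp D$. Together with (5) this determines $D_X$ and $D_S$, so (4) has a unique solution.

### 4.3 The algorithm

Figure 1 states the algorithm with the parameter values chosen in [6].

```
Input: accuracy ε > 0 and a number ζ > 0.
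θ := 1/(5n);  τ := 1/8;
X := ζI;  y := 0;  S := ζI;  μ := ζ²;  ν := 1;
while max{X•S, ‖r_b‖, ‖R_c‖} ≥ ε do
    take a feasibility step;
    μ := (1−θ)μ;  ν := (1−θ)ν;
    while δ(X,S,μ) ≥ τ do
        take a centering step
    end
end
```

**Fig. 1** The algorithm of Mansouri and Roos

## 5 An analysis of the algorithm

Consider a feasibility step from iterates that satisfy (3). We write

$$\delta:=\delta(X,S,\mu),\qquad W:=\tfrac12(D_X-D_S),\qquad \omega:=\|W\|.$$

Our $\omega$ differs from the quantity $\omega(V)$ in [6].

### 5.1 The effect of the feasibility step

**Lemma 5.1** *If $\omega<1$, then*

$$X^f\succ0,\qquad S^f\succ0, \tag{6}$$

$$X^f\bullet S^f=\mu\,(n+\delta^2-\omega^2), \tag{7}$$

*and $\delta_f:=\delta(X^f,S^f,\mu^+)$ satisfies*

$$4\delta_f^2\le\frac{\delta^2+(n-1)\theta^2}{1-\theta}+\psi\!\left(\frac{1-\omega^2}{1-\theta}\right). \tag{8}$$

*Proof* Let $U=\frac12(V+V^{-1})\succ0$. Since $U^2=I+\frac14(V^{-1}-V)^2$, we have $U\succeq I$ and $\|U\|^2=n+\delta^2$. By (5), $V+D_X=U+W$ and $V+D_S=U-W$, that is,

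$$X^f=\sqrt\mu\,D(U+W)D,\qquad S^f=\sqrt\mu\,D^{-1}(U-W)D^{-1}.$$

Now $U\pm W\succeq I\pm W\succ0$ gives (6), and $(U+W)\bullet(U-W)=\|U\|^2-\omega^2$ gives (7).

Let $w_1,\dots,w_n$ be the eigenvalues of $W$, so that $\sum_i w_i^2=\omega^2$. By facts (a) and (b),

$$
\begin{aligned}
\mu\,(X^f)^{-1}\bullet(S^f)^{-1}&=(U+W)^{-1}\bullet(U-W)^{-1}\le(I+W)^{-1}\bullet(I-W)^{-1}\\
&=n+\sum_{i=1}^n\frac{w_i^2}{1-w_i^2}\le n-1+\frac1{1-\omega^2}.
\end{aligned}
$$

Substituting this and (7) into (2) yields

$$4\delta_f^2\le\frac{\delta^2+(n-1)+(1-\omega^2)}{1-\theta}+(1-\theta)\left(n-1+\frac1{1-\omega^2}\right)-2n .$$

This is (8), because $\psi(1-\theta)=\theta^2/(1-\theta)$. □

### 5.2 An upper bound for $\omega$

**Lemma 5.2** *Under (1) and (3),*

$$\omega\le\delta+\frac\theta2\left(\|V\|+\frac{n+\|V\|^2}{\lambda_{\min}(V)}\right).$$

*Proof* Put $\bar X=(1-\nu)X^*+\nu\zeta I$ and $\bar S=(1-\nu)S^*+\nu\zeta I$. The triple $(\bar X,(1-\nu)y^*,\bar S)$ has the same residuals $\nu r_b^0$ and $\nu R_c^0$ as $(X,y,S)$. Thus $\mathcal A$ maps both $X-X^*$ and $\bar X-X^*$ to $-\nu r_b^0$, and both $S-S^*$ and $\bar S-S^*$ lie in $-\nu R_c^0+\mathcal L^\perp$. Taking differences, and taking averages together with (4), we find

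$$
\begin{aligned}
X-\bar X&\in\mathcal L, &\qquad \Delta X+\tfrac\theta2(X+\bar X-2X^*)&\in\mathcal L,\\
S-\bar S&\in\mathcal L^\perp, & \Delta S+\tfrac\theta2(S+\bar S-2S^*)&\in\mathcal L^\perp .
\end{aligned} \tag{9}
$$

Let $E=D^{-1}(\bar X-2X^*)D^{-1}/\sqrt\mu$ and $F=D(\bar S-2S^*)D/\sqrt\mu$. By the right column of (9), the matrices $D_X+\frac\theta2(V+E)$ and $D_S+\frac\theta2(V+F)$ are orthogonal. Their difference and their sum therefore have equal norms:

$$\left\|2W+\tfrac\theta2(E-F)\right\|=\left\|V^{-1}-V+\theta V+\tfrac\theta2(E+F)\right\|.$$

The triangle inequality gives

$$2\omega\le2\delta+\theta\left(\|V\|+\|E\|+\|F\|\right). \tag{10}$$

By (1), $\bar X-X^*=\nu(\zeta I-X^*)\succeq0$. So $\bar X-2X^*$ is the difference of the positive semidefinite matrices $\bar X-X^*$ and $X^*$, whose sum is $\bar X$. Apply fact (c) to each of these two matrices after scaling, and argue in the same way for $F$. This gives

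$$\|E\|\le\frac{V\bullet(D^{-1}\bar XD^{-1})}{\sqrt\mu\,\lambda_{\min}(V)}=\frac{S\bullet\bar X}{\mu\,\lambda_{\min}(V)},\qquad \|F\|\le\frac{X\bullet\bar S}{\mu\,\lambda_{\min}(V)} .$$

Finally, (1) implies

$$\bar X\bullet\bar S=\nu^2n\zeta^2+\nu(1-\nu)\zeta\,\mathbf{Tr}(X^*+S^*)\le \nu n\zeta^2=n\mu .$$

Since $(X-\bar X)\bullet(S-\bar S)=0$ by the left column of (9), it follows that

$$S\bullet\bar X+X\bullet\bar S=\bar X\bullet\bar S+X\bullet S\le\mu\left(n+\|V\|^2\right). \tag{11}$$

Hence $\|E\|+\|F\|\le(n+\|V\|^2)/\lambda_{\min}(V)$, and (10) proves the lemma. □

### 5.3 The values $\theta=1/(5n)$ and $\tau=1/8$

**Lemma 5.3** *Assume (1) and (3), and let $\theta=1/(5n)$ and $\delta<1/8$. Then $\omega<1$ and $\delta_f<1/8$.*

*Proof* Each eigenvalue $\lambda$ of $V$ satisfies $|\lambda-\lambda^{-1}|\le2\delta<\frac14<\frac87-\frac78$, and so lies between $\frac78$ and $\frac87$. Lemma 5.2 gives

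$$\omega\le\frac18+\frac1{10}\cdot\frac87\left(\frac1{\sqrt n}+1+\frac{64}{49}\right)\le0.39+\frac{0.12}{\sqrt n}.$$

Since $0.39^2+0.12^2=0.1665<\frac16$, the Cauchy–Schwarz inequality yields $\omega^2\le\frac16(1+\frac1n)=\frac16(1+5\theta)$. Equivalently,

$$t:=\frac{1-\omega^2}{1-\theta}\ge\frac56 .$$

In particular $\omega<1$, so Lemma 5.1 applies.

If $n\ge2$, then $t\le\frac1{1-\theta}\le\frac{10}9$, so $\psi(t)\le\psi(\frac56)=\frac1{30}$. Also $(n-1)\theta^2=\frac{n-1}{25n^2}\le\frac1{100}$. By (8),

$$4\delta_f^2\le\frac{10}9\left(\frac1{64}+\frac1{100}\right)+\frac1{30}=\frac{89}{1440}<\frac1{16}.$$

If $n=1$, then (2) and (7) give $4\delta_f^2=\psi(t+\frac54\delta^2)$. The argument of $\psi$ lies between $\frac56$ and $\frac54\cdot\frac{65}{64}<1.27$. Hence $4\delta_f^2\le\max\{\psi(\frac56),\psi(1.27)\}<0.06<\frac1{16}$. □

### 5.4 Complexity

If $\varepsilon>M$, the starting point is already an $\varepsilon$-solution. For all other $\varepsilon$ we have the following main result.

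**Theorem 5.4** *Suppose that $(P)$ and $(D)$ have optimal solutions $(X^*,y^*,S^*)$ with $X^*\bullet S^*=0$ and $X^*+S^*\preceq\zeta I$, and let $0<\varepsilon\le M$. Then the algorithm in Fig. 1 is well defined and executes no centering step. It finds an $\varepsilon$-solution after at most*

$$\left\lceil5n\log\frac M\varepsilon+\frac54\right\rceil\ \le\ \max\left\{2,\ 20n\log\frac{\max\{n\zeta^2,\|r_b^0\|,\|R_c^0\|\}}{\varepsilon}\right\}$$

*Newton steps.*

*Proof* Initially (3) holds and $\delta=0$. By Lemmas 5.1 and 5.3, a feasibility step followed by the update of $\mu$ and $\nu$ preserves both (3) and the inequality $\delta<1/8$. So every step is well defined, and the inner loop is never entered.

After $k\ge1$ steps, the residual norms are at most $(1-\theta)^kM$. By (7), the duality gap is at most

$$(1-\theta)^{k-1}\zeta^2\left(n+\tfrac1{64}\right)\le(1-\theta)^{k-1}\left(1+\tfrac{5}{64}\theta\right)M .$$

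All three quantities are thus smaller than $e^{-\theta(k-5/4)}M$. With $x=5n\log(M/\varepsilon)$, the algorithm therefore stops after at most $\lceil x+\frac54\rceil$ steps. This number equals 2 if $x\le\frac34$, and is smaller than $x+\frac94<4x$ otherwise. □

Theorem 5.17 of [6] is stated without the maximum with 2. That statement overlooks a rounding effect when $\varepsilon$ is close to $M$. Take $n=m=1$, $A_1=1$, $b=C=0$ and $\zeta=1$. Then (1) holds with $X^*=S^*=0$, and $M=1$. The first step gives $X=\frac45$ and $S=\frac65$. For $\varepsilon\le\frac{24}{25}$ the algorithm therefore takes at least two steps. For $\frac{24}{25}<\varepsilon\le1$ it takes one step, although $20\log(1/\varepsilon)<1$. So in this example the bound $20n\log(M/\varepsilon)$ fails whenever its value lies in $[0,2)$. Theorem 5.4 proves that bound for every value from 2 upward.

## 6 Concluding remarks

We have derived the iteration bound of Mansouri and Roos for their own algorithm and under their own hypothesis, and reduced its leading constant from 20 to 5. The proof does not use the existence of central paths, the quadratic convergence of the NT step, or any other result on feasible interior-point methods.

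The analysis also gives a test for the choice of $\zeta$. If a feasibility step ever produces a matrix that is not positive definite, or a proximity $\delta_f\ge1/8$, then no feasible triple satisfies (1).

The order of the bound is unchanged. The restriction $\theta=O(1/n)$ comes from Lemma 5.2, where fact (c) bounds a Frobenius norm by a trace. Any improvement of the order along these lines would have to sharpen that lemma.
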